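\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\allowdisplaybreaks

\title{Design-based evaluation of stochastic interventions\\ under contagion on unknown networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustered experiments are often used to evaluate stochastic interventions that differ from the design that was run. Without restrictions on interference, this takes a number of clusters that is exponential in the number $n$ of eligible units per cluster. We determine which contagion mechanisms avoid this cost when the network is unknown, of unrestricted size, and different in every cluster. Consider a Bernoulli experiment and an intervention that changes the treatment probabilities, within $(0,1)$, in a fixed number of strata. Every set of Boolean update rules falls into one of three classes. If each rule reads a single input, the number of clusters required is linear in $n$. Otherwise, if the rules are all disjunctions (simple contagion), all conjunctions, or all parities, then worst-case error $\varepsilon$ requires $n^{(1+o(1))\log(1/\varepsilon)/\log(1/\rho)}$ clusters as $n\to\infty$ and then $\varepsilon\to0$. Here $\rho<1$ is the largest pseudo-hyperbolic distance between a unit's actual and counterfactual treatment probabilities. An explicit weighting estimator attains this exponent and yields finite-sample confidence intervals. Every other set of rules has the same exponential threshold as arbitrary interference. For simple contagion, we also find the exponent for budget-neutral interventions under complete randomization. When all treatment probabilities in a given interval are of interest, no nonadaptive design has a better exponent than a suitable Bernoulli design.
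\end{abstract}

\section{Introduction}

Many field experiments treat a few members of a school or village in the hope that the effect will spread. Investigators then ask what would have happened had the treatment been allocated differently. \citet{CIZ} formalize such questions for generalized network experiments, in which only some units are eligible for treatment. Their estimands average the potential outcomes over a \emph{stochastic intervention} $\pi$. Their Horvitz--Thompson estimator weights each cluster by the ratio of $\pi$ to the design $f$, and is unbiased under arbitrary interference within clusters.

This generality is expensive. If the intervention changes the treatment probabilities of $n$ units, the ratio $\pi/f$ has a second moment that is exponential in $n$. The usual remedies are to specify who can affect whom, or to assume that treatments act additively or through low-order interactions. Neither describes a behavior that spreads through an unobserved network. In a cascade, a unit may be reachable from any number of eligible units, and their treatments interact at every order.

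In this paper, we ask how many clusters are needed if one assumes something about \emph{how} units respond to their contacts and nothing about \emph{who} the contacts are. For Bernoulli experiments and interventions that set interior treatment probabilities in a fixed number of strata, we answer this question for every set of Boolean response rules.

First, we show that simple contagion removes the exponential cost (Section~\ref{sec:inference}). Suppose that unit $i$ is treated with probability $p_i$ in the experiment and $q_i$ under the intervention, and let
\begin{equation}\label{eq:rho-intro}
\rho=\max_i\frac{|q_i-p_i|}{p_i+q_i-p_iq_i}.
\end{equation}
For probabilities bounded away from $0$ and $1$ and each $d\le n$, we construct weights with bias $O(\rho^d)$ and second moment at most $(Cn/d)^d$. Thus any fixed accuracy is reached with polynomially many clusters. This is so even though, with overwhelming probability, no observed assignment resembles a draw from $\pi$.

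Second, we show that the exponent is optimal among all estimators, and we classify the remaining mechanisms (Section~\ref{sec:class}). Copying needs linearly many clusters. Unanimity and parity rules behave like simple contagion. All other sets of rules, including the rule that a unit adopts when two of its three contacts do, have the same exponential threshold as arbitrary interference. We also obtain the exact limiting risk when the number of clusters lies strictly between two consecutive powers of $n$ (Section~\ref{sec:plateau}).

Finally, we study the role of the design under simple contagion. When a fixed proportion is treated, as in \citet{CIZ}, the distance \eqref{eq:rho-intro} is replaced by an invariant distance on a convex complex domain (Section~\ref{sec:fixed}). When one experiment must serve all interventions with probabilities in an interval, a Bernoulli design attains the best exponent among nonadaptive designs (Section~\ref{sec:design}).

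\paragraph{Related literature.}
Estimands based on stochastic interventions under partial interference were developed by \citet{HH}, \citet{TV}, and \citet{PMZ}. \citet{CEU} evaluate seeding strategies by importance weighting, and \citet{CD} show that importance sampling needs a sample size exponential in the Kullback--Leibler divergence. Weights with polynomial variance are known for additive outcomes \citep{Swam,ZI} and for interactions of bounded order, for which \citet{CEY} also give lower bounds. \citet{HLW} study infinitesimal changes in the treatment probabilities. \citet{KHS} and \citet{KA} develop minimax theory for a given network or exposure mapping. We assume neither, and we do not bound the order of interaction.

The average outcome under simple contagion is a coverage function \citep{KKT}. The learning and optimization of such functions from samples is studied by \citet{FK}, \citet{NPS}, and \citet{BRS}. There, one function is observed many times. Here, each cluster has its own function, which is observed once.

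Our arguments draw on several existing ideas. Truncating a Taylor series after a conformal change of variable is classical in analytic continuation \citep{Tref} and underlies the interpolation method of \citet{Barv}. Complex-analytic upper bounds, and lower bounds obtained by splitting a power series into two priors, appear in population recovery \citep{MS,PSW,DOS}. The duality step in Theorem~\ref{thm:plateau} comes from optimal recovery \citep{Don}. We also use theorems of \citet{Post} and \citet{Lem}. To our knowledge, the estimator, the sharp exponents, and the classification are new.

\section{Seeding influential students in schools}\label{sec:school}

\subsection{Background}

\citet{PSA} introduced an anti-conflict program in 28 schools. Each had about 50 eligible students, half of whom were invited to take part. Some well-connected students were designated as referents. \citet{CIZ} use these data to ask how outcomes would change if a proportion $\alpha$ of the referents were treated, for $\alpha$ from $0.1$ to $0.9$.

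\subsection{Motivating questions}

They obtain standard errors under two models. Under stratified interference, an outcome depends only on the treatment of one key-intervention unit and on the number treated. As that number is fixed, the mean outcome given the key unit's treatment cannot depend on $\alpha$. Under additive interference, a binary outcome such as wearing a wristband can depend on at most one student's treatment.

The experiment was motivated by diffusion, which neither model captures. This raises three questions. Does a diffusion model make such comparisons easier than they are under arbitrary interference? Does it matter whether contagion is simple or complex in the sense of \citet{CM}? Would another design have served better?

\section{Methodological framework}

\subsection{Setup and notation}

There are $K$ clusters. Cluster $k$ contains $n$ intervention units, any number of ineligible units, and a nonempty target population $\mathcal S_k$. Its assignment is $\bm A_k\in\{0,1\}^n$. The design $f$ is the joint law of $\bm A_1,\dots,\bm A_K$, and it does not depend on the potential outcomes.

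\begin{assumption}[Partial interference and bounded outcomes]\label{as:partial}
Each $j\in\mathcal S_k$ has fixed potential outcomes $Y_{kj}(\bm a)\in[0,1]$, indexed by the assignment $\bm a\in\{0,1\}^n$ of its own cluster.
\end{assumption}

We maintain Assumption~\ref{as:partial} throughout. The data are all the $\bm A_k$ and $Y_{kj}(\bm A_k)$. Write $F_k(\bm a)=|\mathcal S_k|^{-1}\sum_{j\in\mathcal S_k}Y_{kj}(\bm a)$ and $\bar Y_k=F_k(\bm A_k)$. The open unit disc in $\mathbb C$ is $\D$, and $[\zeta^l]g$ is the $l$th Taylor coefficient of $g$ at zero.

\subsection{Estimands}

For a distribution $\pi$ on $\{0,1\}^n$, the estimand is
\[
\tau^\pi=\frac1K\sum_{k=1}^K\sum_{\bm a}\pi(\bm a)F_k(\bm a).
\]
For a class $\C$ of potential outcome functions, the minimax error is
\[
\Err(\C;f,\pi)=\inf_{\hat\tau}\ \sup_{Y_{kj}\in\C}\ \bigl\{\E_f(\hat\tau-\tau^\pi)^2\bigr\}^{1/2},
\]
where the infimum is over all functions of the data. We write $\Err$ when the arguments are clear. Ignoring the data gives $\Err\le1/2$.

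\subsection{Contagion rules}

Let $\B$ be a set of Boolean functions, called \emph{rules}. A $\B$-network is a finite directed acyclic graph whose source nodes carry the treatments $a_1,\dots,a_n$ and the constants $0$ and $1$. Every other node applies a rule in $\B$ to the states of earlier nodes, with repeated arguments allowed. A process that runs for finitely many rounds on a social network has this form, with one node for each unit and round. Ineligible units can act as relays. Let $\C(\B)$ be the class of functions of $\bm a$ computed at a node of some $\B$-network.

We distinguish three types. The set $\B$ is of \emph{copying type} if each rule depends on at most one argument. It is of \emph{product type} if it is not of copying type and one of the following holds:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item every rule is constant or an OR of some of its arguments, in which case we set $\chi(a)=1-a$;
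\item every rule is constant or an AND of some of its arguments, in which case we set $\chi(a)=a$;
\item every rule is affine modulo 2, in which case we set $\chi(a)=1-2a$.
\end{enumerate}
Otherwise, $\B$ is of \emph{complex type}.

\begin{example}[Simple contagion]
A unit adopts if it is treated or if an adopter transmits to it. Each outcome is then constant or equals $1-\prod_{i\in R}(1-a_i)$, where $R$ is the unknown set of intervention units from which the unit can be reached. This is case (i), and we denote the class by $\C_{\vee}$. It contains the independent cascade model, conditional on the transmission events.
\end{example}

\begin{example}[Complex contagion]
A unit adopts if at least $j$ of its $l$ contacts do, where $1<j<l$. Any $\B$ containing such a rule is of complex type.
\end{example}

Our upper bounds hold under a condition that also allows nonbinary outcomes.

\begin{assumption}[Product form]\label{as:product}
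For one of the three functions $\chi$ above and every $k$,
\[
F_k(\bm a)=c_k+\sum_{R\subseteq\{1,\dots,n\}}\mu_k(R)\prod_{i\in R}\chi(a_i),\qquad\text{where }\sum_R|\mu_k(R)|\le1 .
\]
\end{assumption}

Assumption~\ref{as:product} holds for every product type. With $\chi(a)=1-a$, it holds for additive outcomes in $[0,1]$. It also holds when each outcome is a monotone function of an unobserved distance or travel time to the nearest treated unit.

\subsection{Estimation}\label{sec:estimation}

Suppose that the design treats all units independently, unit $i$ with probability $p_i\in(0,1)$, and that $\pi$ treats them independently with probabilities $q_i$. Define
\[
x_i=\chi(p_i),\quad y_i=\chi(q_i),\quad \sigma_i^2=\Var_f\{\chi(A_{ki})\},\quad b_i=\frac{y_i-x_i}{1-x_iy_i},\quad z_i(\zeta)=\frac{x_i+b_i\zeta}{1+x_ib_i\zeta}.
\]
The path $z_i$ satisfies $z_i(0)=x_i$ and $z_i(1)=y_i$. The likelihood ratio along these paths is
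\[
\Lambda(\zeta;\bm a)=\prod_{i=1}^n\left[1+\frac{\{z_i(\zeta)-x_i\}\{\chi(a_i)-x_i\}}{\sigma_i^2}\right],
\]
and $\Lambda(1;\bm a)$ is the Horvitz--Thompson weight. We truncate its Taylor series at order $d\ge1$:
\begin{equation}\label{eq:estimator}
w_d(\bm a)=\sum_{l=0}^d[\zeta^l]\Lambda(\zeta;\bm a),\qquad
\hat\tau_d=\frac12+\frac1K\sum_{k=1}^Kw_d(\bm A_k)\left(\bar Y_k-\frac12\right).
\end{equation}
Each weight takes $O(nd^2)$ operations to compute and uses no network information.

\section{Design-based inference}\label{sec:inference}

\subsection{Bias, variance, and confidence intervals}

The paths are chosen to stay in the unit disc for all complex $\zeta$ with $|\zeta|\le1/\max_i|b_i|$. A product of any number of them is then bounded by one, which controls interactions of all orders at once.

\begin{theorem}[Finite-sample guarantees]\label{thm:finite}
In the setting of Section~\ref{sec:estimation}, suppose that Assumption~\ref{as:product} holds and that $\max_i|b_i|\le\rho$ for some $\rho\in(0,1)$. Put
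\[
V=\sum_{i=1}^n\frac{(1-x_i^2)^2b_i^2}{\sigma_i^2},\qquad B_d=\frac{\rho^{d+1}}{\sqrt{1-\rho^2}},\qquad v_d=\frac13\left\{4e\left(1+\frac Vd\right)\right\}^d .
\]
\begin{enumerate}[label=(\alph*)]
\item $|\E(\hat\tau_d)-\tau^\pi|\le B_d$ and $\Var(\hat\tau_d)\le v_d/K$.
\item For $\delta\in(0,1)$, let $\lambda=\{2\log(2/\delta)/(Kv_d)\}^{1/2}$ and $\psi(u)=\mathrm{sign}(u)\log(1+|u|+u^2/2)$. With probability at least $1-\delta$, $\tau^\pi$ lies in the interval
\[
\frac12+\frac1{K\lambda}\sum_{k=1}^K\psi\bigl\{\lambda w_d(\bm A_k)(\bar Y_k-\tfrac12)\bigr\}\ \pm\ \left\{B_d+\sqrt{\frac{2v_d\log(2/\delta)}{K}}\right\}.
\]
\end{enumerate}
\end{theorem}

Part (b) uses the device of \citet{Cat}. By a union bound, simultaneous intervals for finitely many interventions cost a factor in $K$ that is logarithmic in their number. Cluster sizes and probabilities may vary with $k$, provided that $\rho$ and $V$ are upper bounds over clusters.

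Under simple contagion, $\max_i|b_i|$ equals \eqref{eq:rho-intro}. If in addition all $p_i\le1/2$, then $V\le4.5\rho^2\sum_ip_i$. The variance is thus controlled by the expected number of treated units, however large the cluster.

The theorem extends to the estimands of \citet{CIZ} that fix the treatment of a key-intervention unit $i^*$ at $a$, provided that each $Y_{kj}$ has product form. For each target unit, multiply $\mathbf 1(A_{ki^*}=a)/f(A_{ki^*}=a)$ by the weight $w_d$ computed from the other $n-1$ treatments. The bias bound is unchanged, and $v_d$ is divided by $\min_if(A_{ki}=a)$.

\subsection{Ranked key-intervention units}

The same weights work when a unit needs reinforcement from several treated units, or when it matters who they are.

\begin{proposition}[Unknown rankings]\label{prop:ranked}
In the setting of Section~\ref{sec:estimation}, take $\chi(a)=1-a$ and suppose that $\max_i|b_i|\le\rho\in(0,1)$. Suppose that each target unit has a fixed ranking of the intervention units, and that its outcome is an arbitrary function of the set of its $L$ highest-ranked treated units (all of them, if fewer than $L$ are treated). Then Theorem~\ref{thm:finite} holds without Assumption~\ref{as:product}, with
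\[
B_d=\frac{2}{1-\rho}\left\{\frac{4(d+1)}{1-\rho}\right\}^L\rho^{d+1}.
\]
\end{proposition}

\section{The number of clusters required}

We now ask whether any estimator can do better. The following setting is modeled on the comparison of referent and other students.

\begin{assumption}[Stratified intervention]\label{as:strata}
The intervention units of each cluster form $T$ strata of sizes $n_t=r_tn$. The shares $r_t>0$, the probability $p\in(0,1)$, and the vector $\bm q\in(0,1)^T$ are fixed, with $\bm q\ne p\bm 1$.
\end{assumption}

In Sections~\ref{sec:class} and~\ref{sec:plateau}, $f$ treats all units independently with probability $p$, and $\pi$ treats them independently with probability $q_t$ in stratum $t$. The divergence per unit is
\[
I=\sum_{t=1}^Tr_t\left\{q_t\log\frac{q_t}{p}+(1-q_t)\log\frac{1-q_t}{1-p}\right\}.
\]

\subsection{A classification of contagion rules}\label{sec:class}

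\begin{theorem}[Classification]\label{thm:class}
Let Assumption~\ref{as:strata} hold, let $\B$ be any set of Boolean rules, and let $\Err=\Err(\C(\B);f,\pi)$. There are constants $c,C>0$, depending only on $p$, $\bm q$, and $\bm r$, such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $\B$ is of copying type, then $c\min(1,\sqrt{n/K})\le\Err\le C\min(1,\sqrt{n/K})$.
\item If $\B$ is of product type, let
\[
\rho=\max_t\frac{|\chi(q_t)-\chi(p)|}{1-\chi(p)\chi(q_t)}\in(0,1).
\]
For every integer $d$ with $1\le d\le cn$,
\[
K\ge(Cn/d)^d\ \Longrightarrow\ \Err\le C\rho^d,\qquad\quad
K\le(cn/d)^d\ \Longrightarrow\ \Err\ge c\rho^d/\sqrt d .
\]
The upper bound is attained by $\hat\tau_d$. In particular, if $\log K/\log n\to\infty$ and $\log K=o(n)$, then
\begin{equation}\label{eq:exponent}
\log\frac1\Err=\{1+o(1)\}\,\frac{\log K}{\log(n/\log K)}\,\log\frac1\rho .
\end{equation}
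\item If $\B$ is of complex type, then as $n\to\infty$, $\Err\to1/2$ if $\limsup n^{-1}\log K<I$, and $\Err\to0$ if $\liminf n^{-1}\log K>I$. The same is true with no restriction on interference within clusters.
\end{enumerate}
\end{theorem}

By part (b), for small fixed $\varepsilon$ and large $n$, error $\varepsilon$ requires $n^\beta$ clusters, where
\[
\beta=\frac{\log(1/\varepsilon)}{\log(1/\rho)}+O\bigl(\log\log(1/\varepsilon)\bigr).
\]
The divergence $nI$ in part (c) adds up over units, whereas $\rho$ is a maximum over units. The upper bounds in (a) and (c) use the known additive and truncated importance weights \citep{ZI,CD}.

Proposition~\ref{prop:ranked} shows that a fixed threshold on the number of treated sources does not change the exponent in (b). The exponential cost in (c) arises when thresholded states are relayed through the network.

Simple contagion has diminishing returns, and one might expect this property to explain part (b). It does not, even together with a Lipschitz condition of the kind considered by \citet{CIZ}.

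\begin{proposition}[Diminishing returns are not enough]\label{prop:submod}
Under Assumption~\ref{as:strata}, let $\C$ consist of the nondecreasing submodular functions $\{0,1\}^n\to[0,1]$ that change by at most $1/n$ when one treatment changes. If $\limsup n^{-1}\log K<I$, then $\liminf\Err>0$.
\end{proposition}

\subsection{The exact risk between powers of the cluster size}\label{sec:plateau}

Let $\C$ be any class of Boolean functions that contains the constants and is closed under substitution of variables. That is, if $g\in\C$ has $l$ arguments, then $\bm a\mapsto g(a_{i_1},\dots,a_{i_l})$ belongs to $\C$ for all $i_1,\dots,i_l$. Every $\C(\B)$ has these properties.

Assign each argument of $g\in\C$ to a stratum. Let $P_g(\bm z)$ be the mean of $g$ when its arguments are independent and those in stratum $t$ are Bernoulli$(z_t)$. Let $\mathcal P$ be the convex hull of all such polynomials, and define
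\[
e_d=\frac12\sup\bigl\{P(\bm q)-P'(\bm q):\ P,P'\in\mathcal P\text{ have the same derivatives of orders }0,\dots,d\text{ at }p\bm 1\bigr\}.
\]

\begin{theorem}[Exact limiting risk]\label{thm:plateau}
Let Assumption~\ref{as:strata} hold, let $\C$ be as above, and fix an integer $d\ge0$. If $n\to\infty$, $K/n^d\to\infty$, and $K/n^{d+1}\to0$, then $\Err(\C;f,\pi)\to e_d$.
\end{theorem}

In the worst case, each factor of $n$ in the number of clusters reveals one more derivative of the mean response, and clusters added in between do not lower the limiting risk. When $1\ll K\ll n$, an affine function of the grand mean is asymptotically minimax. By Theorem~\ref{thm:class}, $e_1=0$ for the copying type, $e_d^{1/d}\to\rho$ for the product type, and $e_d=1/2$ for every $d$ for the complex type.

\subsection{Fixed proportion treated}\label{sec:fixed}

Now let $f$ be complete randomization of $pn$ units, independently across clusters. Let $\pi$ treat a simple random sample of $q_tn_t$ units in each stratum, where $\sum_tr_tq_t=p$. We take $pn_t$ and $q_tn_t$ to be integers.

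The number treated no longer varies, so the path from $\bm x=(1-p)\bm 1$ to $\bm y=\bm 1-\bm q$ must respect the budget. Define
\begin{align*}
\Omega&=\Bigl\{\bm z\in\D^T:\ \textstyle\sum_tr_tz_t=1-p\Bigr\},\\
\rho_\Omega&=\inf\bigl\{\lambda\in(0,1):\ \varphi(0)=\bm x\text{ and }\varphi(\lambda)=\bm y\text{ for some holomorphic }\varphi:\D\to\Omega\bigr\}.
\end{align*}
This is the Lempert function of the convex domain $\Omega$. It is less than one, and by the Schwarz--Pick lemma it is at least the value $\rho$ for the Bernoulli design.

\begin{theorem}[Complete randomization]\label{thm:fixed}
Let Assumption~\ref{as:strata} hold with this $f$ and $\pi$, and let $0<\eta<\min(\rho_\Omega,1-\rho_\Omega)$. There are $c,C>0$, depending only on $p,\bm q,\bm r,\eta$, such that for $\Err=\Err(\C_\vee;f,\pi)$ and integers $1\le d\le cn$,
\[
K\ge(Cn/d)^d\ \Longrightarrow\ \Err\le C(\rho_\Omega+\eta)^d,\qquad
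K\le(cn/d)^d\ \Longrightarrow\ \Err\ge c(\rho_\Omega-\eta)^d .
\]
The upper bound also holds under Assumption~\ref{as:product} with $\chi(a)=1-a$. Consequently, \eqref{eq:exponent} holds in the same regime with $\rho_\Omega$ in place of $\rho$.
\end{theorem}

\begin{example}[Referent students]
Let $T=2$ and $r_1\le p/2$. Then $|z_1|<1$ implies $|z_2|<1$, so $\Omega$ is a disc with coordinate $z_1$. For $p=1/2$ and a treated share $q_1=\alpha$ of the referents, $\rho_\Omega=|2\alpha-1|/(1+\alpha)$. This is $0.42$ for $\alpha=0.9$ and $0.73$ for $\alpha=0.1$. Asymptotically, halving the error multiplies the number of clusters by about $n^{0.8}$ in the first case and $n^{2.2}$ in the second. The Horvitz--Thompson weights have the same distribution in both cases.
\end{example}

\begin{example}[The cost of fixing the budget]
Let $r_1=r_2=p=1/2$ and $\bm q=(1/2-s,1/2+s)$. Then $\Omega$ is a lens, and its Riemann map gives $\rho_\Omega=\tan\{\frac32\arctan(2|s|/\sqrt3)\}$. At $s=1/4$ this is $0.448$, whereas $\rho=0.4$. Complete randomization therefore has a strictly worse exponent.
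\end{example}

\subsection{Choice of design}\label{sec:design}

An investigator who knows the intervention in advance can simply run it. Often the covariates that define it are chosen later. Fix $0<q_-<q_+<1$, and define
\[
\Err^*=\inf_f\ \sup_{\bm q\in[q_-,q_+]^n}\Err(\C_\vee;f,\pi_{\bm q}),
\]
where $\pi_{\bm q}$ treats units independently with probabilities $q_i$. The infimum is over all joint laws of $\bm A_1,\dots,\bm A_K$. It includes two-stage and randomized saturation designs, but not designs that adapt to observed outcomes. Let $p_*\in(q_-,q_+)$ and $\rho_*$ solve
\[
\frac{p_*-q_-}{p_*+q_--p_*q_-}=\frac{q_+-p_*}{p_*+q_+-p_*q_+}=\rho_* .
\]

\begin{theorem}[Optimal design]\label{thm:design}
There are $c,C>0$, depending only on $q_-$ and $q_+$, such that for even $n$ and integers $1\le d\le cn$,
\[
K\ge(Cn/d)^d\ \Longrightarrow\ \Err^*\le C\rho_*^d,\qquad\quad K\le(cn/d)^d\ \Longrightarrow\ \Err^*\ge c\rho_*^d/d .
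\]
The upper bound is attained by the Bernoulli$(p_*)$ design with the estimator $\hat\tau_d$.
\end{theorem}

When treatment is rare, $p_*$ is approximately the geometric mean $\sqrt{q_-q_+}$.

\section{Concluding remarks}

We classified Boolean contagion rules by the number of clusters needed to evaluate a stratified intervention from a Bernoulli experiment on unknown networks. At any fixed accuracy, simple contagion needs polynomially many clusters. Complex contagion needs exponentially many to achieve any nontrivial accuracy. Under simple contagion, the exponent is set by a hyperbolic distance between the design and the intervention.

The polynomial can still be large. With fewer clusters than eligible units per cluster, Theorem~\ref{thm:plateau} suggests that precise conclusions need further information, such as network data or a design built around the intervention of interest.

Several questions remain. Our lower bounds are worst cases over networks of unrestricted size, and particular networks may be easier. The bounds in Theorem~\ref{thm:class}(b) differ by a factor of $\sqrt d$ and in their constants, which we have not optimized. We have not considered adaptive designs, repeated measurements, or a classification of rules with more than two states.

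\begin{thebibliography}{99}\small
\bibitem[Balkanski et~al.(2017)]{BRS} Balkanski, E., Rubinstein, A., and Singer, Y. (2017). The limitations of optimization from samples. \emph{Proceedings of STOC}.
\bibitem[Barvinok(2016)]{Barv} Barvinok, A. (2016). \emph{Combinatorics and Complexity of Partition Functions}. Springer.
\bibitem[Catoni(2012)]{Cat} Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 1148--1185.
\bibitem[Centola and Macy(2007)]{CM} Centola, D. and Macy, M. (2007). Complex contagions and the weakness of long ties. \emph{Amer. J. Sociol.} 113, 702--734.
\bibitem[Chatterjee and Diaconis(2018)]{CD} Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28, 1099--1135.
\bibitem[Chattopadhyay et~al.(2023)]{CIZ} Chattopadhyay, A., Imai, K., and Zubizarreta, J. R. (2023). Design-based inference for generalized network experiments with stochastic interventions. arXiv:2312.03268.
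\bibitem[Chin et~al.(2022)]{CEU} Chin, A., Eckles, D., and Ugander, J. (2022). Evaluating stochastic seeding strategies in networks. \emph{Management Sci.} 68, 1714--1736.
\bibitem[Cortez-Rodriguez et~al.(2023)]{CEY} Cortez-Rodriguez, M., Eichhorn, M., and Yu, C. L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. \emph{J. Causal Inference} 11.
\bibitem[De et~al.(2020)]{DOS} De, A., O'Donnell, R., and Servedio, R. A. (2020). Sharp bounds for population recovery. \emph{Theory Comput.} 16.
\bibitem[Donoho(1994)]{Don} Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.
\bibitem[Feldman and Kothari(2014)]{FK} Feldman, V. and Kothari, P. (2014). Learning coverage functions and private release of marginals. \emph{Proceedings of COLT}.
\bibitem[Hoeffding(1963)]{Hoef} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
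\bibitem[Hu et~al.(2022)]{HLW} Hu, Y., Li, S., and Wager, S. (2022). Average direct and indirect causal effects under interference. \emph{Biometrika} 109, 1165--1172.
\bibitem[Hudgens and Halloran(2008)]{HH} Hudgens, M. G. and Halloran, M. E. (2008). Toward causal inference with interference. \emph{J. Amer. Statist. Assoc.} 103, 832--842.
\bibitem[Kandiros et~al.(2026)]{KHS} Kandiros, V., Harshaw, C., and S\"avje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.
\bibitem[Karwa and Airoldi(2026)]{KA} Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.
\bibitem[Kempe et~al.(2003)]{KKT} Kempe, D., Kleinberg, J., and Tardos, \'E. (2003). Maximizing the spread of influence through a social network. \emph{Proceedings of KDD}.
\bibitem[Lempert(1982)]{Lem} Lempert, L. (1982). Holomorphic retracts and intrinsic metrics in convex domains. \emph{Anal. Math.} 8, 257--261.
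\bibitem[Moitra and Saks(2013)]{MS} Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. \emph{Proceedings of FOCS}.
\bibitem[Narasimhan et~al.(2015)]{NPS} Narasimhan, H., Parkes, D. C., and Singer, Y. (2015). Learnability of influence in networks. \emph{Proceedings of NIPS}.
\bibitem[Paluck et~al.(2016)]{PSA} Paluck, E. L., Shepherd, H., and Aronow, P. M. (2016). Changing climates of conflict: A social network experiment in 56 schools. \emph{Proc. Natl. Acad. Sci.} 113, 566--571.
\bibitem[Papadogeorgou et~al.(2019)]{PMZ} Papadogeorgou, G., Mealli, F., and Zigler, C. M. (2019). Causal inference with interfering units for cluster and population level treatment allocation programs. \emph{Biometrics} 75, 778--787.
\bibitem[Polyanskiy et~al.(2017)]{PSW} Polyanskiy, Y., Suresh, A. T., and Wu, Y. (2017). Sample complexity of population recovery. \emph{Proceedings of COLT}.
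\bibitem[Post(1941)]{Post} Post, E. L. (1941). \emph{The Two-Valued Iterative Systems of Mathematical Logic}. Princeton University Press.
\bibitem[Swaminathan et~al.(2017)]{Swam} Swaminathan, A., Krishnamurthy, A., Agarwal, A., Dud\'ik, M., Langford, J., Jose, D., and Zitouni, I. (2017). Off-policy evaluation for slate recommendation. \emph{Proceedings of NIPS}.
\bibitem[Tchetgen Tchetgen and VanderWeele(2012)]{TV} Tchetgen Tchetgen, E. J. and VanderWeele, T. J. (2012). On causal inference in the presence of interference. \emph{Stat. Methods Med. Res.} 21, 55--75.
\bibitem[Trefethen(2020)]{Tref} Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. \emph{BIT} 60, 901--915.
\bibitem[Zhang and Imai(2023)]{ZI} Zhang, Y. and Imai, K. (2023). Individualized policy evaluation and learning under clustered network interference. arXiv:2311.02467.
\end{thebibliography}

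\clearpage
\appendix
\section*{Supplementary Materials}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Proofs of propositions and theorems}

The constants $c$ and $C$ may change from line to line and depend only on the quantities named in the result being proved. Since $d\ge1$, the restriction $d\le cn$ lets us assume that $n$ is large.

\subsection{Proof of Theorem \ref{thm:finite}}

\emph{Bias.} The $i$th factor of $\Lambda(\zeta;\bm A_k)$ has mean one, and its product with $\chi(A_{ki})$ has mean $z_i(\zeta)$. By independence, for every set $R$,
\begin{equation}\label{eq:tilt}
\E\Bigl\{\Lambda(\zeta;\bm A_k)\prod_{i\in R}\chi(A_{ki})\Bigr\}=\prod_{i\in R}z_i(\zeta)=:g(\zeta)=\sum_{l\ge0}g_l\zeta^l .
\end{equation}
Taking $R=\emptyset$ gives $\E(w_d)=1$. In general, the mean of $w_d\prod_{i\in R}\chi(A_{ki})$ under $f$ is $\sum_{l\le d}g_l$, and the mean of $\prod_{i\in R}\chi(a_i)$ under $\pi$ is $g(1)$.

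Since $|x_i|<1$, the map $u\mapsto(x_i+u)/(1+x_iu)$ is holomorphic near the closed unit disc and preserves it. Hence $|g|\le1$ on $|\zeta|\le1/\rho$, and Parseval's identity gives $\sum_lg_l^2\rho^{-2l}\le1$. By the Cauchy--Schwarz inequality,
\[
\Bigl|\sum_{l>d}g_l\Bigr|\le\Bigl(\sum_{l>d}\rho^{2l}\Bigr)^{1/2}=B_d .
\]
Summing against $\mu_k(R)$ and averaging over $k$ proves the bias bound.

\emph{Variance.} For $|\zeta|=s\le1/2$,
\[
|z_i(\zeta)-x_i|=\frac{(1-x_i^2)|b_i|s}{|1+x_ib_i\zeta|}\le2(1-x_i^2)|b_i|s .
\]
Therefore $\E|\Lambda(\zeta;\bm A_k)|^2=\prod_i\{1+|z_i(\zeta)-x_i|^2/\sigma_i^2\}\le e^{4Vs^2}$. Write $\Lambda_l=[\zeta^l]\Lambda$. Averaging over the circle gives $\sum_ls^{2l}\E(\Lambda_l^2)\le e^{4Vs^2}$. By the Cauchy--Schwarz inequality,
\[
\E(w_d^2)\le e^{4Vs^2}\sum_{l\le d}s^{-2l}\le\tfrac43s^{-2d}e^{4Vs^2}.
\]
The choice $s^2=d/\{4(V+d)\}$ yields $\E(w_d^2)\le4v_d$. The variables $X_k=w_d(\bm A_k)(\bar Y_k-1/2)$ are thus independent with $\E(X_k^2)\le v_d$, which proves (a).

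\emph{Coverage.} We have $e^{\pm\psi(u)}\le1\pm u+u^2/2$ for all real $u$, because $(1+u+u^2/2)(1-u+u^2/2)\ge1$. Thus
\[
\E\exp\Bigl[\pm\sum_k\{\psi(\lambda X_k)-\lambda\E(X_k)\}\Bigr]\le e^{K\lambda^2v_d/2}.
\]
By Markov's inequality, with probability at least $1-\delta$ the center of the interval is within $\lambda v_d/2+\log(2/\delta)/(K\lambda)$ of $\E(\hat\tau_d)$. Substituting $\lambda$ and adding the bias proves (b). \qed

\subsection{Proof of Proposition \ref{prop:ranked}}

Only the bias bound needs a new proof. Let $\theta=1-(1-\rho)/\{2(d+1)\}$, so that $\theta^{d+1}\ge1/2$ and $1-\rho/\theta\ge(1-\rho)/2$. For $|\zeta|\le\theta/\rho$, put $u=b_i\zeta$, so that $|u|\le\theta$. As $0<x_i<1$,
\[
\frac{|1-z_i|}{1-|z_i|}\le\frac{2|1-z_i|}{1-|z_i|^2}=\frac{2|1-u|\,|1+x_iu|}{(1+x_i)(1-|u|^2)}\le\frac2{1-\theta}.
\]
Fix a target unit. The possible sets $S$ of its highest-ranked treated units partition $\{0,1\}^n$ into subcubes. The subcube for $S$ requires the units in $S$ to be treated, where $|S|\le L$, and the units in some set $Z_S$ to be untreated. The outcome is constant on each subcube. As in \eqref{eq:tilt}, $g(\zeta)=\E[\Lambda(\zeta;\bm A_k)\{Y_{kj}(\bm A_k)-1/2\}]$ satisfies
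\[
|g(\zeta)|\le\frac12\sum_S\prod_{i\in S}|1-z_i|\prod_{i\in Z_S}|z_i|
\le\frac12\Bigl(\frac2{1-\theta}\Bigr)^L\sum_S\prod_{i\in S}(1-|z_i|)\prod_{i\in Z_S}|z_i| .
\]
The last sum is one, because it adds the probabilities of the subcubes under independent treatment with probabilities $1-|z_i|$. Cauchy's estimates now give
\[
\Bigl|\sum_{l>d}[\zeta^l]g\Bigr|\le\frac12\Bigl(\frac2{1-\theta}\Bigr)^L\frac{(\rho/\theta)^{d+1}}{1-\rho/\theta},
\]
which is at most the stated $B_d$. \qed

\subsection{Lemmas for the lower bounds}

Let $U$ be the average of $N$ values in $[-1,1]$, drawn independently or without replacement. Then $\Pr(|U-\E U|>s)\le2e^{-Ns^2/2}$ \citep{Hoef}, and integration gives
\begin{equation}\label{eq:moments}
\E|U-\E U|^{2d}\le(4d/N)^d .
\end{equation}

\begin{lemma}\label{lem:priors}
Let $f$ and $\pi$ be arbitrary. Consider two distributions on the binary-valued functions in $\C$, with pointwise means $G_\pm(\bm a)\in[\kappa,1-\kappa]$ for some $\kappa>0$. Put
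\[
\Delta=G_+-G_-,\qquad H=\frac1{\kappa(1-\kappa)}\sum_{k=1}^K\E_f\{\Delta(\bm A_k)^2\}.
\]
\begin{enumerate}[label=(\alph*)]
\item If $H\le2$, then $\Err\ge\frac12|\E_\pi\Delta|\,(1-\sqrt{H/2})^{1/2}-1/(2\sqrt K)$.
\item Suppose that $H\le1/2$, that $\C$ contains $0$, $1$, and $\bm a\mapsto a_1$, and that $\pi(a_1=1)\in[q_0,1-q_0]$ with $q_0>0$. Then $\Err\ge c|\E_\pi\Delta|$, where $c>0$ depends only on $q_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under each prior, draw one function independently for each cluster and give it to all target units in that cluster. Given the assignments, the data are independent Bernoulli variables with means $G_\pm(\bm A_k)$. The Kullback--Leibler divergence between the two laws of the data is at most $H$. By Pinsker's inequality, their total variation distance is at most $\sqrt{H/2}$.

Let $\theta_\pm=\E_\pi G_\pm$. We have $(\hat\tau-\theta_+)^2+(\hat\tau-\theta_-)^2\ge(\theta_+-\theta_-)^2/2$. Integrating against the minimum of the two laws gives
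\[
\max_\pm\E_\pm(\hat\tau-\theta_\pm)^2\ge\tfrac14(\E_\pi\Delta)^2(1-\sqrt{H/2}).
\]
Under each prior, $\tau^\pi$ has mean $\theta_\pm$ and variance at most $1/(4K)$. Minkowski's inequality gives (a).

For (b), consider a third prior, under which each cluster independently receives $0$, $1$, or $\bm a\mapsto a_1$ with equal probabilities. Whatever the assignment, $\bar Y_k=A_{k1}$ with probability $2/3$. In that event the posterior is uniform on a constant and $\bm a\mapsto a_1$, whose means under $\pi$ differ by at least $q_0$. The clusters are independent under the posterior, so $\Err^2\ge q_0^2/(6K)$. Substituting this into (a) gives $\{1+\sqrt6/(2q_0)\}\Err\ge|\E_\pi\Delta|/\sqrt8$.
\end{proof}

Let $W$ be the Banach algebra of power series $h(\bm z)=\sum_{\bm l}h_{\bm l}\bm z^{\bm l}$ in $T$ variables with $\|h\|_W=\sum_{\bm l}|h_{\bm l}|<\infty$. Given a partition of the intervention units into $T$ groups, let $U_t(\bm a)$ be the average of $\chi(a_i)$ over group $t$.

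\begin{lemma}\label{lem:series}
Let $\B$ be of product type, let $f$ be arbitrary, and let $\pi(a_1=1)\in[q_0,1-q_0]$ with $q_0>0$. Suppose that $h$ has real coefficients, $\|h\|_W\le1$, and $\sum_k\E_f[h\{\bm U(\bm A_k)\}^2]\le1/4$. Then $\Err(\C(\B);f,\pi)\ge c\,|\E_\pi h(\bm U)|$, where $c>0$ depends only on $q_0$.
\end{lemma}

\begin{proof}
According to the case, $\C(\B)$ contains the OR, the AND, or the parity of any list of treatments. Indeed, fixing arguments of a rule that depends on two or more inputs, and composing, gives the corresponding binary operation. The function of a list equals $\beta_0+\beta_1\prod\chi(a_i)$, with the product over the list and $(\beta_0,\beta_1)=(1,-1)$, $(0,1)$, or $(1/2,-1/2)$, respectively.

Write $h=h_+-h_-$, where $h_\pm$ has coefficients $\max(\pm h_{\bm l},0)$. Define the two priors as follows. With probability $1/2$, take a constant chosen by a fair coin. Otherwise, select $\bm l$ with probability $\max(\pm h_{\bm l},0)$, draw $l_t$ units uniformly with replacement from each group $t$, and take the function of this list. If no $\bm l$ is selected, take a random constant with mean $\beta_0$.

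Given $\bm l$, the product over the list has mean $\bm U(\bm a)^{\bm l}$. Hence $G_\pm=1/4+\{\beta_0+\beta_1h_\pm(\bm U)\}/2$, which lies in $[1/4,3/4]$, and $\Delta=\beta_1h(\bm U)/2$. Then $H\le1/3$, and Lemma~\ref{lem:priors}(b) applies.
\end{proof}

\begin{lemma}\label{lem:wiener}
For $x\in(-1,1)$, let $m_x(z)=(z-x)/(1-xz)$. Then $1\le\|m_x^l\|_W\le C\sqrt{l+1}$ for all $l\ge0$, where $C$ depends only on $x$.
\end{lemma}

\begin{proof}
Let $l\ge1$. On the unit circle, $|m_x|=1$ and $|m_x'|\le C$. The coefficients $c_j$ of $m_x^l$ therefore satisfy $\sum_jc_j^2=1$ and $\sum_jj^2c_j^2\le C^2l^2$. The first identity gives the lower bound. The Cauchy--Schwarz inequality gives $\sum_{j\le l}|c_j|\le\sqrt{l+1}$ and $\sum_{j>l}|c_j|\le Cl(\sum_{j>l}j^{-2})^{1/2}\le C\sqrt l$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:class}}

Let $\bar a_t$ be the treated fraction in stratum $t$, and let $t(i)$ be the stratum of unit $i$.

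\emph{Part (a).} Every outcome is a constant, $a_i$, or $1-a_i$. The weight
\[
1+\sum_i\frac{(q_{t(i)}-p)(a_i-p)}{p(1-p)}
\]
gives an unbiased estimator for such outcomes and has second moment at most $Cn$. This proves the upper bound.

For the lower bound, choose $t$ with $q_t\ne p$ and $0<\theta\le1/4$. Let $G_-=1/2$ and $G_+=1/2+\theta(\bar a_t-p)$. Both are mixtures of constants and functions $\bm a\mapsto a_i$, with values in $[1/4,3/4]$. Here $H\le CK\theta^2/n$ and $|\E_\pi\Delta|=\theta|q_t-p|$. Apply Lemma~\ref{lem:priors}(b) with $\theta=c\min(1,\sqrt{n/K})$.

\emph{Part (b).} Assumption~\ref{as:product} holds and $V\le Cn$. For $d\le n$, Theorem~\ref{thm:finite} gives $\Err\le B_d+\{(Cn/d)^d/K\}^{1/2}$. The upper bound follows after replacing $C$ by $C/\rho^2$.

For the lower bound, let $t$ attain the maximum defining $\rho$, let $x=\chi(p)$, and let $d'$ be the even member of $\{d,d+1\}$. Set
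\[
h(\bm z)=m_x(z_t)^{d'}/\|m_x^{d'}\|_W .
\]
On $[-1,1]$ we have $|m_x(u)|\le\min(1,C|u-x|)$. By \eqref{eq:moments} and Lemma~\ref{lem:wiener}, $\E_f\{h(\bm U)^2\}\le(Cd/n)^d$. The hypothesis of Lemma~\ref{lem:series} therefore holds when $K\le(cn/d)^d$ and $c$ is small.

Under $\pi$, $U_t$ has mean $\chi(q_t)$ and variance at most $1/n_t$. Taylor's theorem gives $|\E_\pi m_x(U_t)|\ge\rho-C/n$. Since $d'$ is even, Jensen's inequality gives
\[
\E_\pi\{m_x(U_t)^{d'}\}\ge(\rho-C/n)^{d'}\ge c\rho^d\qquad\text{for }d\le cn .
\]
Lemmas~\ref{lem:series} and~\ref{lem:wiener} now yield $\Err\ge c\rho^d/\sqrt d$.

For \eqref{eq:exponent}, put $D=\log K/\log(n/\log K)$, so that $D\to\infty$ and $D=o(n)$. For fixed $\gamma,C'>0$ and $d\sim\gamma D$, we have $d\log(C'n/d)\sim\gamma\log K$. Apply the upper bound with $\gamma<1$ and the lower bound with $\gamma>1$, and let $\gamma\to1$.

\emph{Part (c).} By the classification of \citet{Post}, exactly seven classes of Boolean functions contain the projections and both constants and are closed under composition. They consist, respectively, of the projections and constants; the functions of at most one variable; the ORs and constants; the ANDs and constants; the affine functions modulo 2; the nondecreasing functions; and all functions. If $\B$ is of complex type, then $\C(\B)$ is none of the first five. It therefore contains every nondecreasing Boolean function.

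For small $\delta>0$, let $Q=\{\bm a:\max_t|\bar a_t-q_t|\le\delta\}$, and write $f_1$ for the design in one cluster. Then $\pi(Q)\to1$, and $|\log\{\pi(\bm a)/f_1(\bm a)\}-nI|\le C\delta n$ on $Q$. In particular, $f_1(Q)\le e^{-n(I-C\delta)}$. The functions
\[
F_+=\mathbf 1(\bar a_t\ge q_t-\delta\text{ for all }t),\qquad F_-=F_+\cdot\mathbf 1(\bar a_t>q_t+\delta\text{ for some }t)
\]
are nondecreasing, and $F_+-F_-=\mathbf 1_Q$. Compare the populations in which all target units have outcome $F_+$ or all have outcome $F_-$. Their estimands differ by $1-o(1)$, and their data coincide with probability at least $1-Kf_1(Q)$. If $\limsup n^{-1}\log K<I$, this probability tends to one for small $\delta$. Hence $\Err\to1/2$.

Conversely, for arbitrary outcomes in $[0,1]$, the weight $\mathbf 1_Q\pi/f_1$ gives bias at most $1-\pi(Q)$ and variance at most $e^{n(I+C\delta)}/K$. Both tend to zero for small $\delta$ if $\liminf n^{-1}\log K>I$. \qed

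\subsection{Proof of Proposition \ref{prop:submod}}

Choose $\delta$ and $Q$ as above, with $Kf_1(Q)\to0$. Let $b:\mathbb R^T\to[0,1]$ be smooth, with $b(\bm q)=1$, and let it vanish outside $\{\bm z:\max_t|z_t-q_t|\le\delta\}$. With $\bar a=n^{-1}\sum_ia_i$, put
\[
F_\pm(\bm a)=\tfrac14+\tfrac12\bar a-\tfrac18\bar a^2\pm\epsilon\,b(\bar a_1,\dots,\bar a_T).
\]
Without the last term, the first differences lie in $[1/(4n),1/(2n)]$ and the mixed second differences equal $-1/(4n^2)$. The last term changes them by $O(\epsilon/n)$ and $O(\epsilon/n^2)$, respectively. Hence $F_\pm\in\C$ for a small $\epsilon>0$ that does not depend on $n$. The two functions agree outside $Q$, and their means under $\pi$ differ by $2\epsilon-o(1)$. As in part (c) above, $\liminf\Err\ge\epsilon$. \qed

\subsection{Proof of Theorem \ref{thm:plateau}}

\emph{Lower bound.} Take $P_+,P_-\in\mathcal P$ whose derivatives at $p\bm 1$ agree up to order $d$, and fix a small $\kappa>0$. Each is a finite mixture of polynomials $P_g$. Define two priors as follows. With probability $2\kappa$, take a constant chosen by a fair coin. Otherwise, draw $g$ from the mixture, and replace each argument independently by the treatment of a uniformly chosen unit in its stratum.

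Then $G_\pm=\kappa+(1-2\kappa)P_\pm(\bar a_1,\dots,\bar a_T)$, so $|\Delta|=O(\max_t|\bar a_t-p|^{d+1})$. By \eqref{eq:moments}, $H=O(K/n^{d+1})\to0$. Also, $\E_\pi\Delta\to(1-2\kappa)\{P_+(\bm q)-P_-(\bm q)\}$ and $K\to\infty$. Apply Lemma~\ref{lem:priors}(a), let $\kappa\to0$, and take the supremum over $P_\pm$. This gives $\liminf\Err\ge e_d$.

\emph{Upper bound.} Let $JP$ be the vector of Taylor coefficients of $P$ at $p\bm 1$ up to order $d$. The set
\[
\mathcal D=\bigl\{\bigl(J(P-P'),\,(P-P')(\bm q)\bigr):P,P'\in\mathcal P\bigr\}
\]
is convex and symmetric. We claim that some linear functional $\ell$ satisfies $|s-\ell(\bm v)|\le2e_d$ for all $(\bm v,s)\in\mathcal D$.

If $(\bm 0,1)$ is not in the span of $\mathcal D$, then $s$ is a linear function of $\bm v$ on that span, and the claim follows. Otherwise, the gauge of $\mathcal D$ is a seminorm on the span, with value $1/(2e_d)$ at $(\bm 0,1)$. The Hahn--Banach theorem provides a linear functional that equals one at $(\bm 0,1)$ and is bounded by $2e_d$ times the gauge. It has the form $s-\ell(\bm v)$, which proves the claim.

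It follows that there is a constant $\ell_0$ with $|P(\bm q)-\ell_0-\ell(JP)|\le e_d$ for all $P\in\mathcal P$. Neither $\ell$ nor $\ell_0$ depends on $n$. Let
\[
L_{\bm a}(\bm z)=\prod_{i}\left\{1+\frac{(z_{t(i)}-p)(a_i-p)}{p(1-p)}\right\}.
\]
The polynomial $P_k(\bm z)=\E_f\{\bar Y_kL_{\bm A_k}(\bm z)\}$ belongs to $\mathcal P$, and $\tau^\pi=K^{-1}\sum_kP_k(\bm q)$. A Taylor coefficient of $L_{\bm A_k}$ of order $l$ is a sum of at most $n^l$ orthogonal terms, each with second moment $\{p(1-p)\}^{-l}$. The estimator $\ell_0+K^{-1}\sum_k\bar Y_k\,\ell(JL_{\bm A_k})$ therefore has bias at most $e_d$ and variance $O(n^d/K)\to0$. \qed

\subsection{Proof of Theorem \ref{thm:fixed}}

Here $U_t$ is the untreated fraction in stratum $t$. Under $f$ we have $\bm U\in\overline\Omega$, and under $\pi$ we have $\bm U=\bm y$. We regard $\Omega$ as a bounded convex domain in $\mathbb C^{T-1}$, with coordinates $s_t=z_t-x_t$ for $t<T$.

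\emph{Lower bound.} The theorem of \citet{Lem} states that on a bounded convex domain the Lempert function equals the Carath\'eodory function, that is,
\[
\rho_\Omega=\sup\{|g(\bm y)|:\ g:\Omega\to\D\text{ is holomorphic and }g(\bm x)=0\}.
\]
For such a $g$ and $\theta<1$, the function $g\{\bm x+\theta(\bm z-\bm x)\}$ is holomorphic near the compact convex set $\overline\Omega$. By the Oka--Weil theorem, it is a uniform limit of polynomials there. After subtracting a constant and rotating, we obtain a polynomial $P$ with
\[
P(\bm x)=0,\qquad \max_{\overline\Omega}|P|<1,\qquad P(\bm y)>\rho_\Omega-\eta .
\]

We next extend $P^d$ off the budget hyperplane with bounded norm in $W$. The characters of $W$ are the evaluations at points of the closed polydisc. Let $\mathcal J$ be the closed ideal generated by $\sum_tr_tz_t-(1-p)$. The characters of $W/\mathcal J$ are then the evaluations at points of $\overline\Omega$. Hence $P$ has spectral radius less than one in $W/\mathcal J$, and Gelfand's formula shows that its powers are bounded in the quotient norm. So there are $C_0\ge1$ and $H_d\in W$ with $\|H_d\|_W\le C_0$ and $H_d=P^d$ on $\overline\Omega$, for every $d$.

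Let $h$ have the real parts of the coefficients of $H_d/C_0$. Then $\|h\|_W\le1$ and $h(\bm y)\ge(\rho_\Omega-\eta)^d/C_0$. At real points $\bm u\in\overline\Omega$, we have $|h(\bm u)|\le(C\max_t|u_t-x_t|)^d$. By \eqref{eq:moments}, $\E_f\{h(\bm U)^2\}\le(Cd/n)^d$. Lemma~\ref{lem:series} gives the lower bound.

\emph{Upper bound: the extrapolation functional.} Choose a holomorphic $\varphi:\D\to\Omega$ and $\lambda<\rho_\Omega+\eta$ with $\varphi(0)=\bm x$ and $\varphi(\lambda)=\bm y$. Replacing $\varphi(\zeta)$ by $\varphi(\theta\zeta)$ and $\lambda$ by $\lambda/\theta$, with $\theta<1$ close to one, we may assume that $\max_t|\varphi_t|\le1-\delta$ for some $0<\delta<p/2$. Choose $\gamma\in(0,1)$ with $\lambda^\gamma\le\rho_\Omega+\eta$, and let $d_0=\lfloor\gamma d\rfloor$. For a polynomial $\Psi$, define
\[
J(\Psi)=\sum_{l\le d_0}\lambda^l\,[\zeta^l]\Psi\{\varphi(\zeta)\}.
\]
For a monomial $\bm s^{\bm j}$, we have $J(\bm s^{\bm j})=0$ if $|\bm j|>d_0$, and $|J(\bm s^{\bm j})|\le2^{|\bm j|}/(1-\lambda)$ in all cases.

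\emph{Upper bound: the weights.} Put $\xi=\sqrt{d/n}$ and $M=\lceil1/\xi\rceil$. For each offset $\bm o\in\{0,\dots,M-1\}^{T-1}$, consider the grid
\[
\Gamma_{\bm o}=\{\bm s:\ s_t=(o_t+Ml_t)/n_t,\ \ l_t\in\{0,\dots,d\}\}.
\]
These grids are disjoint, have spacing at least $\xi/d$, and satisfy $|s_t|\le C\xi$. For $d\le cn$, each grid point $\bm u$ is a possible value of $\bm U$, and all $T$ of its coordinates lie in $[c,1-\delta]$. Stirling's formula for the hypergeometric law gives
\begin{equation}\label{eq:local}
f(\bm U=\bm u)\ge c\,n^{-(T-1)/2}e^{-Cn\|\bm u-\bm x\|^2}\ge n^{-(T-1)/2}e^{-Cd}.
\end{equation}

Let $\ell_{\bm u}=\sum_{\bm j}c_{\bm j}\bm s^{\bm j}$ be the tensor-product Lagrange polynomial of $\bm u$ in its grid. Its product formula gives
\[
\sum_{\bm j}|c_{\bm j}|\xi^{|\bm j|}\le\prod_{t<T}\frac{(\xi+C\xi)^d}{(\xi/d)^d\,l_t!\,(d-l_t)!}\le C^d .
\]
Hence $|J(\ell_{\bm u})|\le C^d\xi^{-d_0}$. Set $\nu(\bm u)=M^{-(T-1)}J(\ell_{\bm u})$ on the union of the grids, and $\nu=0$ elsewhere. Lagrange interpolation on each grid shows that
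\begin{equation}\label{eq:nu}
\sum_{\bm u}\nu(\bm u)\Psi(\bm u)=J(\Psi)\quad\text{if }\deg\Psi\le d,\qquad\text{and}\qquad\sum_{\bm u}|\nu(\bm u)|\le C^d\xi^{-d_0}.
\end{equation}

Use the estimator \eqref{eq:estimator} with the weight $w(\bm a)=\nu(\bm u)/f(\bm U=\bm u)$, where $\bm u=\bm U(\bm a)$. Then $\E(w)=J(1)=1$. By \eqref{eq:local} and $\sqrt n/M\le\sqrt d$,
\[
\E(w^2)=\sum_{\bm u}\frac{\nu(\bm u)^2}{f(\bm U=\bm u)}\le\left\{\frac{(d+1)\sqrt n}{M}\right\}^{T-1}C^d\xi^{-2d_0}\le(Cn/d)^d .
\]

\emph{Upper bound: the bias.} Fix a set $R$ with $k_t$ units in stratum $t$. Given $\bm U=\bm u$, the probability that no unit in $R$ is treated is
\[
\Psi_R(\bm u)=\prod_{t=1}^T\prod_{l=0}^{k_t-1}\frac{u_t-l/n_t}{1-l/n_t}.
\]
By Assumption~\ref{as:product}, it suffices to bound $\epsilon_R=|\sum_{\bm u}\nu(\bm u)\Psi_R(\bm u)-\Psi_R(\bm y)|$ uniformly in $R$.

Suppose first that $k_t\le\delta n_t/2$ for all $t$. Then every factor of $\Psi_R(\bm z)$ has modulus at most one when $\max_t|z_t|\le1-\delta$. Cauchy's estimates for $\Psi_R\circ\varphi$ give $|J(\Psi_R)-\Psi_R(\bm y)|\le\lambda^{d_0+1}/(1-\lambda)$. Let $\widetilde\Psi$ be the Taylor polynomial of $\Psi_R$ of degree $d$ in $\bm s$, so that $J(\widetilde\Psi)=J(\Psi_R)$. Cauchy's estimates along complex lines through $\bm x$ give $|\Psi_R-\widetilde\Psi|\le(C\xi)^{d+1}$ on the grids. By \eqref{eq:nu}, for $d\le cn$ with $c$ small,
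\[
\epsilon_R\le\frac{\lambda^{d_0+1}}{1-\lambda}+C^d\xi^{d+1-d_0}\le\frac{(\rho_\Omega+\eta)^d}{1-\lambda}+(C\xi^{1-\gamma})^d\le C(\rho_\Omega+\eta)^d .
\]

Suppose instead that $k_t>\delta n_t/2$ for some $t$. At $\bm y$ and at every grid point, $0\le\Psi_R\le(1-\delta)^{k_t}\le e^{-c_1n}$ for a fixed $c_1>0$. Hence $\epsilon_R\le\{1+(Cn/d)^{d/2}\}e^{-c_1n}\le2\rho_\Omega^d$ for $d\le cn$ with $c$ small.

The root mean squared error is therefore at most $C(\rho_\Omega+\eta)^d+\{(Cn/d)^d/K\}^{1/2}$. Enlarging $C$ gives the upper bound. The final assertion follows as \eqref{eq:exponent} did, on letting $\eta\to0$. \qed

\subsection{Proof of Theorem \ref{thm:design}}

Let $m=m_{1-p_*}$. This function is increasing on $[-1,1]$, with $m(1-q_-)=\rho_*$ and $m(1-q_+)=-\rho_*$. Under the Bernoulli$(p_*)$ design, every $\bm q\in[q_-,q_+]^n$ thus has $|b_i|\le\rho_*$ and $V\le Cn$. Theorem~\ref{thm:finite} gives the upper bound.

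For the lower bound, fix any design $f$, and let $d'$ be the even member of $\{d,d+1\}$. Define
\[
g(z_1,z_2)=\{m(z_1)-m(z_2)\}/2,\qquad h=g^{d'}/\|g^{d'}\|_W .
\]
Since $g(1,-1)=1$, we have $\|g^{d'}\|_W\ge1$. The binomial theorem and Lemma~\ref{lem:wiener} give $\|g^{d'}\|_W\le Cd$. On $[0,1]^2$, we have $|g(\bm u)|\le\min(1,C|u_1-u_2|)$.

Split $\{1,\dots,n\}$ uniformly at random into two halves. For each fixed assignment $\bm a$, the difference $U_1-U_2$ is twice the deviation of $U_1$ from its mean over the split. By \eqref{eq:moments}, the average of $h\{\bm U(\bm a)\}^2$ over splits is at most $(Cd/n)^d$. Averaging over $f$ shows that some split satisfies
\[
\sum_{k=1}^K\E_f\bigl[h\{\bm U(\bm A_k)\}^2\bigr]\le K(Cd/n)^d\le1/4,
\]
provided that $K\le(cn/d)^d$ with $c$ small.

Fix that split, and let $\bm q$ equal $q_-$ on the first half and $q_+$ on the second. By Taylor's theorem, $\E_{\pi_{\bm q}}g(\bm U)\ge\rho_*-C/n$. Jensen's inequality then gives $\E_{\pi_{\bm q}}h(\bm U)\ge c\rho_*^d/d$ for $d\le cn$. Lemma~\ref{lem:series}, whose constant does not depend on $f$, completes the proof. \qed

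\end{document}
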